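\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newcommand{\mefe}{\textsc{MEFE-Matching}}
\newcommand{\smti}{\textsc{Max-SMTI}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\title{Sparsification of Matching Markets with Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jain, Jha and Solanki asked for an allocation of teaching assistants (TAs) that fills every course, gives every course a prescribed average utility, and leaves no TA with merit-based envy. They showed that the problem is NP-hard even when all preference lists are short. We prove a converse. Suppose that each course has bounded capacity or a bounded number of distinct valuations; ties and list lengths are unrestricted. For every fixed $\eps>0$, an instance with $C$ seats reduces, in time $\OO^*(2^{\eps C})$, to a disjunction of instances with $\OO(C)$ agents, unit capacities and lists of length at most four. Arbitrary valuations can be handled at the price of an arbitrarily small constant fraction of the utility threshold. We prove a similar reduction for maximum weakly stable matching with ties, in bipartite and general graphs.

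It follows that the restricted allocation problem and maximum stable marriage with ties have subexponential algorithms if and only if $3$-SAT does, that is, if and only if the Exponential Time Hypothesis fails. Our proofs do not use the recently announced refutation of that hypothesis. If it is correct, maximum stable marriage with ties can be solved in time $\OO^*((1+\eps)^n)$ for every $\eps>0$, where the best bound we know in the literature is $\OO^*(22.74^n)$.
\end{abstract}

\section{Introduction}

A department that allocates TAs has two groups to answer to. Instructors want a full and capable team. Students want an assurance that a course they asked for was not given to someone with no better claim to it. Jain, Jha and Solanki~\cite{JJS} combined these demands into one problem and looked for the source of its difficulty. One suspect was the number of applicants per course, and they showed that three applicants already give NP-hardness. This leaves open whether long lists make the problem harder still. With short lists, an allocation of $m$ TAs is described by $\OO(m)$ bits. With long lists it takes about $m\log m$ bits, and their general algorithm tries about $m^m$ allocations. In this paper we show how to remove long lists at subexponential cost.

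\paragraph{Mathematical Formulation.}
We use the model of~\cite{JJS}. There is a set $X$ of $n$ courses and a set $T$ of $m$ TAs. A TA $t$ has a utility $u_t(x)\in\mathbb Z_{\ge0}$ and a grade $g_t(x)\in\mathbb Q_{\ge0}$ for each course $x$, and $u_t(\emptyset)=0$. A course $x$ has a capacity $c_x\ge1$ and a valuation $v_x\colon T\to\mathbb Z_{\ge0}$, where $v_x(t)>0$ exactly when $u_t(x)>0$. Such a pair is \emph{acceptable}. A matching $\mu\colon T\to X\cup\{\emptyset\}$ is \emph{feasible} if it uses only acceptable pairs and gives each course $x$ exactly $c_x$ TAs. Given $k\in\mathbb Q_{\ge0}$, the problem \mefe{} asks for a feasible matching with two properties.
\begin{itemize}
\item \textbf{Satisfaction.} Each course $x$ has $\sum_{t\in\mu^{-1}(x)}v_x(t)\ge kc_x$.
\item \textbf{No merit-based envy.} There are no TAs $t,t'$ and course $x=\mu(t')$ with $g_t(x)\ge g_{t'}(x)$ and $u_t(x)>u_t(\mu(t))$.
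\end{itemize}
We call such a matching a \emph{solution}. The number of \emph{seats} is $C=\sum_xc_x$. If $C>m$ there is no solution, so we assume $n\le C\le m$.

The \emph{degree} of an agent is its number of acceptable partners. An instance is \emph{sparse} if all capacities are one, all degrees are at most four, all valuations are in $\{0,1\}$, and $k=1$. An instance is \emph{$q$-simple} if each course $x$ has $c_x\le q$ or has at most $q\sqrt{c_x}$ distinct positive values. This covers constant capacity and a constant number of values, the two regimes singled out in the conclusion of~\cite{JJS}. It puts no condition on the TAs' utilities, the grades or the degrees.

\paragraph{Significance of Sparsification.}
The sparsification lemma of Impagliazzo, Paturi and Zane~\cite{IPZ} reduces a $3$-CNF formula to subexponentially many formulas of linear size. It is the reason why many problems are known to have subexponential algorithms exactly when $3$-SAT does. To use it, one needs an encoding with linearly many Boolean variables, and the natural encodings of matching markets have more. A single-exponential algorithm does not by itself supply such an encoding, since it may still solve matching problems in dense graphs.

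The question has recently gained weight. The preprint~\cite{Ring} announces a refutation of the counting version of the Exponential Time Hypothesis (ETH), which would refute ETH itself; see also~\cite{After}. We have not verified that work. Wherever we need a subexponential algorithm for $3$-SAT, we state it as a hypothesis.

\paragraph{Our Contribution.}
Our main result is an unconditional sparsification theorem. For fixed $q$ and $\eps$, a $q$-simple instance is equivalent to a disjunction of $\OO(2^{\eps C})$ sparse instances with $\OO(C)$ agents each (\textbf{Theorem~\ref{thm:main}}). The same method applies to weakly stable matchings with ties in arbitrary graphs, with the size of a maximum matching in place of $C$ (\textbf{Theorem~\ref{thm:stable}}).

\paragraph{Hardness Results.}
In the other direction, $3$-SAT reduces to sparse instances with linear blow-up (\textbf{Theorem~\ref{thm:hard}}). Hence $3$-SAT, \mefe{} on $q$-simple instances, and maximum weakly stable matching with ties either all have subexponential algorithms or none does (\textbf{Theorem~\ref{thm:equiv}}).

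\paragraph{Parameterized (Approximation) Algorithms.}
For arbitrary valuations, the reduction loses only a factor $1-\eta$ in the threshold, for any fixed $\eta>0$. Capacities and envy-freeness remain exact (\textbf{Theorem~\ref{thm:apx}}). As a by-product, every instance can be solved exactly in time $\OO^*(2^{\OO(C)})$, with no hypothesis (\textbf{Theorem~\ref{thm:exact}}). Table~\ref{tab} compares the running times.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Earlier bound & This paper & Theorem\\
\hline
\mefe & $m^m$~\cite{JJS} & $2^{\OO(C)}$ & \ref{thm:exact}\\
\quad $q$-simple instances & $m^m$~\cite{JJS} & $2^{\eps C}$ $(\dagger)$ & \ref{thm:equiv}\\
\quad threshold $(1-\eta)k$ & $m^m$~\cite{JJS} & $2^{\eps C}$ $(\dagger)$ & \ref{thm:apx}\\
Maximum stable marriage with ties & $22.74^n$~\cite{MT} & $2^{\eps n}$ $(\dagger)$ & \ref{thm:equiv}\\
\hline
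\end{tabular}
\caption{Running times with ties allowed, up to polynomial factors. A bound marked $(\dagger)$ holds for every $\eps>0$ \emph{provided that ETH fails}. In the last row each side has $n$ agents.}
\label{tab}
\end{table}

\paragraph{Related Work.}
Maximum weakly stable marriage with ties and incomplete lists (\smti) is NP-hard~\cite{Hard}, even with lists of length three~\cite{IMO}. In general graphs, even the existence of a weakly stable matching is NP-complete~\cite{Ronn}. Adil et al.~\cite{Adil} showed that \smti{} is fixed-parameter tractable in the solution size. The closest result to ours is due to Miyazaki and Tamaki~\cite{MT}, who gave the first single-exponential algorithm for \smti{} by enumerating stable matchings of auxiliary instances. Theorem~\ref{thm:exact} is an analogue of their result for \mefe. Without ties, Cs\'aji and Sun~\cite{CS} optimize arbitrary objectives of the individual institutions over stable matchings in polynomial time.

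Our proofs borrow several ideas. Keeping one partial solution of each type is the usual principle of dynamic programming with representatives; see~\cite{FLPS}. The choice of a maximal set in Lemma~\ref{lem:select} is the argument used to find spread subfamilies in~\cite{ALWZ,KZ}. Its output resembles the containers used algorithmically by Zamir~\cite{Zamir}. Lemma~\ref{lem:env} reveals information in a random order, as Palmer and P\'alv\"olgyi~\cite{PP} did to improve the exponential bound of~\cite{KOW} on the number of stable matchings. One step of Theorem~\ref{thm:stable} adapts Schuler's width reduction~\cite{Schuler}. What we add is that \emph{small} pieces of a solution have only subexponentially many types, and that this confines a \emph{whole} solution to one of few linear-size sets.

\section{Preliminaries}

The notation $\OO^*$ hides a polynomial in the input length $|\I|$. Constants may depend on the fixed numbers $q$, $\eps$ and $\eta$. A problem is \emph{subexponential in} a parameter $p$ if, for every $\eps>0$, it has an $\OO^*(2^{\eps p})$-time algorithm. ETH states that $3$-SAT is not subexponential in the number of variables. Our reductions are deterministic, so the results hold whether ``algorithm'' means deterministic or bounded-error randomized throughout.

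Clauses of a $3$-CNF formula have at most three literals. A clause of length $\ell$ can be split into such clauses using at most $\ell$ new variables.

\begin{proposition}[\cite{IPZ}]\label{prop:ipz}
Fix $\eps>0$. In time $\OO^*(2^{\eps\nu})$, a $3$-CNF formula on $\nu$ variables can be written as a disjunction of at most $2^{\eps\nu}$ $3$-CNF formulas on the same variables, each with $\OO(\nu)$ clauses.
\end{proposition}

A \emph{preference graph} is a simple graph $G=(V,E)$ in which each vertex $v$ has a utility $u_v(w)>0$ for each neighbour $w$. Ties are allowed. Non-neighbours and being unmatched have utility $0$. For a matching $M$, let $V(M)$ be the set of matched vertices and $M(v)$ the partner of $v$. An edge $vw$ \emph{blocks} $M$ if $u_v(w)>u_v(M(v))$ and $u_w(v)>u_w(M(w))$. A matching with no blocking edge is \emph{weakly stable}. \smti{} asks for a largest one in a bipartite preference graph.

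The maximum of an empty set is $0$, and $\supp h$ is the set on which a function $h$ is nonzero. For integers $s\ge1$ and $a\ge0$, put
\[
\Gamma_s(a)=\ee^a\binom{s+a}{a}.
\]
This is increasing in $a$. A set of size at most $s$ has at most $\binom{s+a}{a}\le\Gamma_s(a)$ subsets of size at most $a$. Since $\binom{s+a}{a}\le(\ee(1+s/a))^a$ and $2\ee^2<15$,
\begin{equation}\label{eq:gamma}
\Gamma_s(a)<(15/\delta)^a\qquad\text{whenever $0<\delta\le1$ and $a\ge\delta s$.}
\end{equation}
Note that $(15/\delta)^\delta\to1$ as $\delta\to0$.

\section{Hardness Results}

NP-hardness for constant degree is known~\cite{IMO,JJS}. We need a reduction of linear size, so we include a direct one.

\begin{theorem}[$\clubsuit$]\label{thm:hard}
From a $3$-CNF formula with $\ell$ clauses one can construct, in polynomial time, a sparse instance with $n=m=\OO(\ell)$ that has a solution if and only if the formula is satisfiable. Each solution yields a satisfying assignment. If the courses rank TAs by grade, the solutions are exactly the perfect weakly stable matchings.
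\end{theorem}

Statements marked $\clubsuit$ are proved in the appendix.

\section{Sparsification Results}

\begin{theorem}\label{thm:main}
Fix $q\ge1$ and $\eps>0$. Given a $q$-simple instance $\I$ of \mefe{} with $C$ seats, one can compute in time $\OO^*(2^{\eps C})$
\begin{enumerate}
\item[(a)] a list of $\OO(2^{\eps C})$ $3$-CNF formulas, each with $\OO(C)$ variables, and
\item[(b)] a list of $\OO(2^{\eps C})$ sparse instances, each with $\OO(C)$ courses and TAs.
\end{enumerate}
For either list, $\I$ has a solution if and only if some member of the list is a yes-instance. A solution of any member yields a solution of $\I$ in polynomial time.
\end{theorem}

The idea is as follows. Two pieces of a matching have the same type if they make the same demands on the rest of the market, so that one can replace the other. Give matchings distinct weights and consider the lightest solution. Each of its pieces is the lightest of its type. Pieces that fill a small fraction of the seats have few types, so we can list the candidates for all of them. We then extract from this list a few linear-size sets, one of which contains the entire solution.

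\subsection{Two general lemmas}

A \emph{typed family} consists of
\begin{itemize}
\item a finite set $U$, with integer weights under which distinct subsets have distinct total weights;
\item a nonempty family $\PP$ of subsets of $U$ that is closed under taking subsets;
\item a \emph{type} for each member of $\PP$, such that members of equal type have equal size.
\end{itemize}
In our applications, weights, membership in $\PP$ and types are computable in time polynomial in $|U|+|\I|$. A set $M\in\PP$ is \emph{canonical} if every $R\subseteq M$ is the lightest member of $\PP$ of its type.

A subfamily $\mathcal S\subseteq\PP$ has the \emph{exchange property} if the following holds. Whenever $R\subseteq M\in\mathcal S$ and $R'\in\PP$ has the type of $R$, the set $R'$ is disjoint from $M\setminus R$, and $(M\setminus R)\cup R'\in\mathcal S$. In that case the lightest member of $\mathcal S$ is canonical, because a lighter $R'$ would give a lighter member.

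\begin{lemma}\label{lem:select}
Let $K\ge1$ be an integer, and suppose that the members of $\PP$ of size at most $K$ have at most $Z$ types. In time $Z^2(|U|+|\I|)^{\OO(1)}$ one can compute
\begin{enumerate}
\item[(i)] a family $\FF\subseteq\PP$ with $|\FF|\le Z$ that includes every canonical set of size at most $K$;
\item[(ii)] for a given $D>1$ with $D^K>Z$, at most $Z$ subsets of $U$, each of size at most $DK$, such that every canonical set, \emph{of any size}, is contained in one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\FF_0=\{\emptyset\}$. To form $\FF_{j+1}$, take all sets $R\cup\{e\}\in\PP$ with $R\in\FF_j$ and $e\notin R$, and keep the lightest of each type. Put $\FF=\FF_0\cup\dots\cup\FF_K$, so that $|\FF|\le Z$. Subsets of canonical sets are canonical. Hence, by induction on $j\le K$, every canonical set of size $j$ is generated and kept.

(ii) For $R\subseteq U$, let $d(R)$ be the number of members of $\FF$ that contain $R$. For each $R\in\FF$, output
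\[
H_R=\{e\in U: d(R\cup\{e\})\ge d(R)/D\}.
\]
We have $d(R)\ge1$ and
\[
\sum_{e\in U}d(R\cup\{e\})=\sum_{P\in\FF,\ P\supseteq R}|P|\le K\,d(R).
\]
Thus $|H_R|\le DK$. All the sets $H_R$ are found by scanning pairs of members of $\FF$.

Let $M$ be canonical. Choose an inclusion-maximal $R\subseteq M$ subject to
\[
|R|\le K\qquad\text{and}\qquad d(R)\le|\FF|/D^{|R|}.
\]
The empty set meets both conditions, so $R$ exists. By (i), $R\in\FF$, and so $d(R)\ge1$. Therefore $D^{|R|}\le Z<D^K$, which gives $|R|<K$. By maximality, every $e\in M\setminus R$ satisfies
\[
d(R\cup\{e\})>|\FF|/D^{|R|+1}\ge d(R)/D.
\]
Also $R\subseteq H_R$. Hence $M\subseteq H_R$.
\end{proof}

The next lemma will bound the number of types. Suppose that $a$ courses each announce a grade cutoff, and each of $s$ TAs records the best utility among the courses whose cutoff she meets. There can be $(s+1)^a$ choices of cutoffs, but there are far fewer outcomes.

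\begin{lemma}\label{lem:env}
Let $Y$ be a finite set. For each $i\in\{1,\dots,a\}$, fix a linear order on $Y$ and a function $\rho_i\colon Y\to\mathbb R_{\ge0}$. An \emph{envelope} is a function of the form
\[
h(y)=\max\{\rho_i(y): y\in A_i\},
\]
where each $A_i$ is a prefix of the $i$th order. For $s\ge1$, at most $\Gamma_s(a)$ envelopes have $|\supp h|\le s$.
\end{lemma}

\begin{proof}
For each such $h$, fix prefixes $A_1,\dots,A_a$ that produce it. Given a permutation $\pi$ of the indices, let $h_j$ be the envelope of $A_{\pi(1)},\dots,A_{\pi(j)}$, with $h_0=0$. Let $r_j$ be the number of $y$ with $h_j(y)>h_{j-1}(y)$.

For fixed $\pi$, the sequence $(r_1,\dots,r_a)$ determines $h$. Indeed, let $i=\pi(j)$. The function $h_j$ arises from $h_{j-1}$ by taking the first $r_j$ elements of $\{y:\rho_i(y)>h_{j-1}(y)\}$ in the $i$th order and raising their values to $\rho_i(y)$. Put $\theta_j=s/(s+j)$. Since $\sum_{r\ge0}(1-\theta_j)\theta_j^r=1$, it follows that
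\begin{equation}\label{eq:kraft}
\sum_h\ \prod_{j=1}^a(1-\theta_j)\,\theta_j^{\,r_j(h,\pi)}\le1\qquad\text{for every }\pi.
\end{equation}

Now fix $h$ and choose $\pi$ uniformly at random. The value at $y$ rises in step $j$ only if $y\in\supp h$ and $\pi(j)$ is the unique index among the first $j$ that attains $h_j(y)$. Given the set of the first $j$ indices, this has probability at most $1/j$. Hence $\mathbb E[r_j]\le s/j$. By Jensen's inequality, the term of $h$ in~\eqref{eq:kraft} has expectation at least
\[
\prod_{j=1}^a\frac{j}{s+j}\Bigl(1+\frac js\Bigr)^{-s/j}\ \ge\ \binom{s+a}{a}^{-1}\ee^{-a}=\frac1{\Gamma_s(a)}.
\]
Taking expectations in~\eqref{eq:kraft} completes the proof.
\end{proof}

\subsection{Merit-based envy-free matchings}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Add $1$ to every grade. This does not affect envy, and all grades are now positive.

\medskip\noindent\textbf{Step 1: Slots.}
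Choose an integer $L\ge q$ such that $q\sqrt c\,\log_2(c+1)\le\eps c/4$ for all $c>L$. A course is \emph{large} if $c_x>L$, and \emph{small} otherwise. A \emph{profile} of a large course $x$ is a multiset of $c_x$ positive values of $v_x$ whose sum is at least $kc_x$. As $\I$ is $q$-simple, there are at most $(c_x+1)^{q\sqrt{c_x}}\le2^{\eps c_x/4}$ multisets to consider. We try every choice of one profile per large course. There are at most $2^{\eps C/4}$ choices. Fix one.

We create at most $C$ \emph{slots}. Each slot belongs to a course and has a list of admissible sets of TAs.
\begin{itemize}
\item A small course $x$ has one slot. Its admissible sets consist of $c_x$ acceptable TAs of total value at least $kc_x$.
\item A large course $x$ has one slot for each entry of its profile. Its admissible sets are the singletons $\{t\}$ with $v_x(t)$ equal to that entry.
\end{itemize}
An \emph{offer} $e$ is a slot together with an admissible set $S_e$. Let $x_e$ be its course. The \emph{claimants} of $e$ form the set
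\[
A(e)=\Bigl\{t: u_t(x_e)>0\text{ and }g_t(x_e)\ge\min_{t'\in S_e}g_{t'}(x_e)\Bigr\}\supseteq S_e.
\]
If $S_e$ is assigned to $x_e$, then $t$ envies a member of $S_e$ exactly when $t\in A(e)$ and her utility is below $u_t(x_e)$. So in a solution that uses $e$, all claimants of $e$ are assigned.

Let $U$ be the set of offers with $|A(e)|\le C$. For each course, order $T$ by listing the acceptable TAs first, by decreasing grade. Then $A(e)$ is a prefix of the order of $x_e$. So for $e\in U$, the set $S_e$ lies among the first $C$ TAs of that order, and $|U|\le C^{L+1}$. Give the offers in $U$ distinct powers of two as weights.

\medskip\noindent\textbf{Step 2: Types.}
Let $R\subseteq U$ consist of offers with distinct slots and disjoint sets $S_e$. Write $T(R)=\bigcup_{e\in R}S_e$, and put $R(t)=x_e$ for $t\in S_e$. Define
\begin{align*}
\lambda_R(t)&=\max\{u_t(x_e): e\in R,\ t\in A(e)\} &&(t\in T),\\
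\beta_R(x)&=\max\{g_t(x): t\in T(R),\ u_t(x)>u_t(R(t))\} &&(x\in X).
\end{align*}
Thus $\lambda_R(t)$ is the utility that $t$ needs in order to envy nobody in $T(R)$. Similarly, $\beta_R(x)$ is the grade that a TA of $x$ must exceed in order not to be envied from $T(R)$.

Let $\PP$ consist of those $R$ with
\[
|\supp\lambda_R|\le C\qquad\text{and}\qquad u_t(R(t))\ge\lambda_R(t)\ \text{ for all }t\in T(R).
\]
This family is closed under taking subsets. The type of $R$ consists of its set of slots, $T(R)$, $\lambda_R$ and $\beta_R$. Let $\mathcal S$ be the family of members of $\PP$ that use every slot.

If $M\in\mathcal S$, then $|T(M)|=C$ and $T(M)\subseteq\supp\lambda_M$. So $\lambda_M$ vanishes on unassigned TAs, and $M$ describes a solution of $\I$. Conversely, every solution with the chosen profiles is described by a member of $\mathcal S$.

\begin{claim}\label{cl:exchange}
The family $\mathcal S$ has the exchange property.
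\end{claim}

\begin{proof}
Let $R\subseteq M\in\mathcal S$, let $R'\in\PP$ have the type of $R$, and put $M'=(M\setminus R)\cup R'$. Since $R$ and $R'$ use the same slots and the same TAs, the union is disjoint, and $M'$ fills every slot once with disjoint sets. Moreover,
\[
\lambda_{M'}=\max(\lambda_{M\setminus R},\lambda_{R'})=\lambda_M.
\]
So the support condition holds, and every assigned TA outside $T(R')$ still has enough utility.

Let $t\in T(R')$. We know that $u_t(R'(t))\ge\lambda_{R'}(t)$. Suppose that $u_t(R'(t))<\lambda_{M\setminus R}(t)$. Then some $e\in M\setminus R$, with course $x$, has $t\in A(e)$ and $u_t(x)>u_t(R'(t))$. Hence $\beta_R(x)=\beta_{R'}(x)\ge g_t(x)>0$. So some $t^*\in T(R)$ has $u_{t^*}(x)>u_{t^*}(M(t^*))$ and $g_{t^*}(x)\ge g_t(x)$. Then $t^*\in A(e)$ and $\lambda_M(t^*)>u_{t^*}(M(t^*))$, contradicting $M\in\PP$.
\end{proof}

\begin{claim}\label{cl:types}
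The members $R\in\PP$ with $|T(R)|\le a$ have at most $\Gamma_C(a)^4$ types.
\end{claim}

\begin{proof}
We choose the four components in turn, each in at most $\Gamma_C(a)$ ways.
\begin{enumerate}
\item There are at most $C$ slots, and $R$ uses at most $a$ of them.
\item Given the slots, $\lambda_R$ is an envelope on $T$ with one index per slot. A slot of course $x$ has the order from Step~1 and $\rho(t)=u_t(x)$. The support has size at most $C$, so Lemma~\ref{lem:env} applies.
\item The set $T(R)$ is a subset of $\supp\lambda_R$ of size at most $a$.
\item Given $T(R)$, the function $\beta_R$ is an envelope on $X$ with one index per $t\in T(R)$. This index orders the courses by decreasing $u_t$ and has $\rho(x)=g_t(x)$. As $n\le C$, Lemma~\ref{lem:env} applies again.\qedhere
\end{enumerate}
\end{proof}

\noindent\textbf{Step 3: Few offers.}
Choose a rational $\delta\in(0,1]$ with $(15/\delta)^{4\delta}\le2^{\eps/4}$. Put
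\[
K=\lceil\delta C/L\rceil,\qquad D=(15/\delta)^{4L},\qquad Z=\Gamma_C(LK)^4.
\]
A set of at most $K$ offers assigns at most $LK$ TAs. By Claim~\ref{cl:types}, such members of $\PP$ have at most $Z$ types. By~\eqref{eq:gamma},
\[
Z<D^K\le(15/\delta)^{4\delta C+4L}=\OO(2^{\eps C/4}).
\]
Lemma~\ref{lem:select} gives at most $Z$ sets $H\subseteq U$, each of size at most $DK=\OO(C)$. If $\mathcal S$ is nonempty, its lightest member is canonical by Claim~\ref{cl:exchange}, and so it lies in one of these sets.

\medskip\noindent\textbf{Step 4: Formulas.}
For each $H$, take a variable $z_e$ for each $e\in H$ and a variable $y_t$ for each $t\in\bigcup_{e\in H}S_e$. For any other TA, read $y_t$ as false. The clauses are
\begin{enumerate}
\item for each slot, the disjunction of the variables $z_e$ of its offers in $H$;
\item $\neg z_e\vee\neg z_f$, for distinct $e,f\in H$ with $\{e,f\}\notin\PP$;
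\item $\neg z_e\vee y_t$, for $e\in H$ and $t\in A(e)$;
\item $\neg y_t\vee\bigvee_{e\in H:\,t\in S_e}z_e$, for each variable $y_t$.
\end{enumerate}
If $M\in\mathcal S$ and $M\subseteq H$, the indicators of $M$ and $T(M)$ satisfy all clauses. Conversely, take a satisfying assignment. By the first two groups, the chosen offers fill every slot once with disjoint sets. So they describe a feasible matching that satisfies every course. Let $t$ be a claimant of a chosen offer $e$. By the last two groups, $t\in S_f$ for a chosen offer $f$. Either $f=e$ or $\{e,f\}\in\PP$, and in both cases $u_t(x_f)\ge u_t(x_e)$. Hence there is no envy.

There are at most $(L+1)|H|$ variables. Only the first and last groups contain long clauses, and their total length is at most $(2L+1)|H|$. Splitting them gives a $3$-CNF formula with $\OO(C)$ variables. Over all choices of profiles we obtain $\OO(2^{\eps C/2})$ formulas, in time $\OO^*(2^{3\eps C/4}C^{\OO(L)})=\OO^*(2^{\eps C})$. This proves~(a).

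For (b), apply (a) with $\eps/2$, and let $bC$ bound the number of variables. Apply Proposition~\ref{prop:ipz} with $\eps/(2b)$ to each formula, and then Theorem~\ref{thm:hard} to each resulting formula.
\end{proof}

\subsection{Weakly stable matchings}

For weak stability one envelope suffices, because blocking is symmetric. We need one extra step, which confines the matched vertices to a set of linear size.

\begin{theorem}[$\clubsuit$]\label{thm:stable}
Fix an integer $q\ge1$ and $\eps>0$. The input is a preference graph $G$, not necessarily bipartite, with integer edge costs $\omega$, an integer budget, and an integer $p\ge2$. Suppose that no matching of $G$ has more than $p$ edges and that $|\omega(e)|\le p^q$ for every edge $e$. In time $\OO^*(2^{\eps p})$ one can compute $\OO(2^{\eps p})$ $3$-CNF formulas, each with $\OO(p)$ variables, such that $G$ has a weakly stable matching within the budget if and only if one of them is satisfiable. Every satisfying assignment yields such a matching.
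\end{theorem}

Costs $\omega\equiv-1$ give the maximum-size problem. Every weakly stable matching is maximal, so the size of a maximum matching is at most twice the solution size. By Proposition~\ref{prop:ipz} and Theorem~\ref{thm:hard}, the formulas may again be replaced by marriage instances with $\OO(p)$ agents and lists of length at most four.

\section{Parameterized (Approximation) Algorithms}

We first combine the reductions in the two directions.

\begin{theorem}[$\clubsuit$]\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] ETH fails.
\item[(b)] For every fixed $q$, \mefe{} on $q$-simple instances is subexponential in $C$.
\item[(c)] \mefe{} on sparse instances is subexponential in $m$.
\item[(d)] Finding a largest weakly stable matching of a preference graph, or deciding that none exists, is subexponential in the size of a maximum matching.
\item[(e)] \smti{} is subexponential in the number of agents.
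\end{enumerate}
\end{theorem}

Statement (d) also covers the Hospitals/Residents problem with ties, with the number of residents as the parameter. Replace each hospital by unit-capacity copies, at most one per resident, among which the residents are indifferent.

Rounding the values makes every instance $q$-simple, so the restriction on valuations disappears if the threshold may be relaxed. The approximation scheme of~\cite{JJS} requires constant capacities and no ties. The following one requires neither.

\begin{theorem}[$\clubsuit$]\label{thm:apx}
Fix a rational $\eta\in(0,1)$. Every instance $\I$ can be turned in polynomial time into a $q$-simple instance $\I'$ on the same agents and capacities, with $q$ depending only on $\eta$. Every solution of $\I$ solves $\I'$, and every solution of $\I'$ solves $\I$ with threshold $(1-\eta)k$.

Hence, if ETH fails, then for every $\eps>0$ an $\OO^*(2^{\eps C})$-time algorithm either finds a solution with threshold $(1-\eta)k$ or correctly reports that none exists with threshold $k$.
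\end{theorem}

Our last result needs no hypothesis and no restriction. It answers the constant-capacity part of the closing question of~\cite{JJS}.

\begin{theorem}[$\clubsuit$]\label{thm:exact}
\mefe{} can be solved in time $\OO^*(2^{\OO(C)})$. In particular, it can be solved in time $\OO^*(2^{\OO(m)})$, and in time $\OO^*(2^{\OO(n)})$ when capacities are bounded by a constant.
\end{theorem}

\section{Conclusion}

For the existence of subexponential algorithms, long preference lists add no difficulty to weakly stable matching or to $q$-simple instances of \mefe. The constants in our reductions are large, and we make no practical claim for them. Two questions remain. Does Theorem~\ref{thm:main} hold exactly for arbitrary valuations? By the two-course reduction of~\cite{JJS}, this would include equal-cardinality partition of $m$ integers of unbounded size, which our method does not handle. Is there a version for counting? Our argument guarantees only that one solution survives.

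\appendix

\section{Deferred Proof of the Hardness Result}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
As in~\cite{Tovey}, replace the occurrences of each repeated variable by distinct copies joined by a cycle of implications. The formula still has $\OO(\ell)$ clauses, and each literal now occurs at most twice.

For each variable $y$, create courses $P_y,P_{\neg y}$ and TAs $a_y,b_y$. Both TAs have utility $1$ for both courses. In both courses, $a_y$ has grade $3$ and $b_y$ has grade $1$.

For each clause $\gamma$, create a course $O_\gamma$ and a TA $w_\gamma$. For each literal $\xi$ of $\gamma$, create a course $Q_{\gamma,\xi}$ and a TA $t_{\gamma,\xi}$. The TA $w_\gamma$ has utility $1$ and grade $3$ for each $Q_{\gamma,\xi}$. The TA $t_{\gamma,\xi}$ has utilities $3,2,1$ for $Q_{\gamma,\xi},P_\xi,O_\gamma$ respectively, and grade $2$ in all three.

All other utilities and grades are $0$. Acceptable pairs have value $1$, all capacities are one, and $k=1$. The instance is sparse, and $n=m=\OO(\ell)$.

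A feasible matching is perfect. So $a_y$ and $b_y$ occupy $P_y$ and $P_{\neg y}$, in either order. Call a literal of $y$ true if its course holds $a_y$. Each $w_\gamma$ takes some $Q_{\gamma,\xi}$, and we say that it \emph{selects} $\xi$. Then $t_{\gamma,\xi}$ must take $O_\gamma$, and every other $t_{\gamma,\xi'}$ must take $Q_{\gamma,\xi'}$. Thus feasible matchings correspond to truth assignments together with one selected literal per clause.

Only the TAs $t_{\gamma,\xi}$ of selected literals strictly prefer another course to their own. Such a TA has a lower grade than $w_\gamma$ in $Q_{\gamma,\xi}$. In $P_\xi$, her grade is strictly below the occupant's if $\xi$ is true, and strictly above it otherwise. So the matching has envy exactly when it has a blocking edge, and this happens exactly when a selected literal is false.
\end{proof}

\section{Deferred Proof of the Sparsification Results}

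\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $V_0$ be the set of endpoints of a maximal matching. It meets every edge, and $|V_0|\le2p$. For each $z\in V_0$, list its neighbours outside $V_0$ by decreasing $u_z$. Break ties by increasing edge cost, and then arbitrarily.

\medskip\noindent\textbf{Step 1: Few vertices.}
Suppose that a weakly stable matching exists. Among those of minimum cost, choose $M$ to minimize the sum, over its edges $zw$ with $w\notin V_0$, of the position of $w$ in the list of $z$. Let $P_z$ be the longest prefix of the list of $z$ that lies in $V(M)$.

We claim that every $w\in V(M)\setminus V_0$ lies in some $P_z$. All neighbours of $w$ are in $V_0$. Suppose first that some neighbour $z$ has $u_z(w)>u_z(M(z))$. The same inequality holds for each predecessor of $w$ in the list of $z$. By stability these predecessors are matched, so $w\in P_z$.

Suppose now that there is no such neighbour. Let $z=M(w)$, and assume that an unmatched $w'$ precedes $w$ in the list of $z$. Stability gives $u_z(w')=u_z(w)$, and hence $\omega(zw')\le\omega(zw)$. Replace $zw$ by $zw'$. Only $w$ loses utility, and no neighbour strictly prefers $w$ to its own assignment. The new matching is therefore weakly stable, costs no more, and has a smaller sum of positions. This is a contradiction, so again $w\in P_z$.

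Fix an integer $r\ge1$ and consider the following procedure. Start with $S=\emptyset$ and $W=V_0$, and process the vertices $z\in V_0$ in a fixed order. Let $B$ consist of the first $r$ vertices of the list of $z$ that are not in $S$, or of all of them if fewer remain. Add $B$ to $W$. If $|B|=r$ and $B\subseteq P_z$, add $B$ to $S$ and \emph{repeat} with the same $z$. Otherwise move to the next vertex.

When we leave $z$, we have $P_z\subseteq S\cup B\subseteq W$. So at the end $V(M)\subseteq W$. As $S\subseteq V(M)$, there are at most $j=\lfloor2p/r\rfloor$ repetitions in total. The run is determined by the number of repetitions at each $z$, so we can try all runs without knowing $M$. Their number is at most
\[
\binom{2p+j}{j}\le(\ee(r+1))^{2p/r}\le2^{\eps p/4}
\]
for a large enough constant $r$. Each run gives a set $W$ of size at most $s=(2r+4)p$. We carry out the remaining steps for each $W$.

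\medskip\noindent\textbf{Step 2: Types.}
Let $U=\{e_1,\dots,e_{|U|}\}$ be the set of edges inside $W$. Give $e_i$ the weight $2^{|U|}\omega(e_i)+2^{i-1}$. Distinct subsets then have distinct weights, and a cheaper set is lighter. For a matching $R\subseteq U$ and $w\in V$, put
\[
\lambda_R(w)=\max\{u_w(v): v\in V(R),\ u_v(w)>u_v(R(v))\}.
\]
Let $\PP$ consist of the matchings $R\subseteq U$ such that $\supp\lambda_R\subseteq W$ and no edge with both ends in $V(R)$ blocks $R$. This family is closed under taking subsets. The type of $R$ is $(V(R),\lambda_R)$. Let $\mathcal S$ consist of the weakly stable matchings of $G$ that lie in $U$. Each $M\in\mathcal S$ has $\supp\lambda_M\subseteq V(M)$, so $\mathcal S\subseteq\PP$.

To verify the exchange property, let $R\subseteq M\in\mathcal S$ and let $R'\in\PP$ have the type of $R$. As $V(R')=V(R)$, the union $M'=(M\setminus R)\cup R'$ is disjoint and is a matching. An edge inside $V(R)$ does not block $M'$, because $R'\in\PP$. An edge disjoint from $V(R)$ does not block $M'$, because it does not block $M$. Suppose that $vw$ blocks $M'$, with $v\in V(R)$ and $w\notin V(R)$. Then
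\[
\lambda_R(w)=\lambda_{R'}(w)\ge u_w(v)>u_w(M(w)).
\]
A vertex $v^*$ that attains $\lambda_R(w)$ then gives an edge $v^*w$ that blocks $M$, a contradiction.

The members of $\PP$ with at most $K$ edges have at most $Z=\Gamma_s(2K)^2$ types. Indeed, $V(R)$ is a subset of $W$ of size at most $2K$. Given $V(R)$, the function $\lambda_R$ is an envelope on $V$ with one index per $v\in V(R)$, which orders $V$ by decreasing $u_v$ and has $\rho(w)=u_w(v)$. Its support has size at most $s$, so Lemma~\ref{lem:env} applies.

\medskip\noindent\textbf{Step 3: Few edges.}
Choose a rational $\delta\in(0,1]$ with $(15/\delta)^{2\delta(2r+4)}\le2^{\eps/4}$. Put $K=\lceil\delta s/2\rceil$ and $D=(15/\delta)^4$. By~\eqref{eq:gamma}, $Z<D^K=\OO(2^{\eps p/4})$. Lemma~\ref{lem:select} gives at most $Z$ edge sets $H$ of size $\OO(p)$. If $\mathcal S$ is nonempty, one of them contains its lightest member. For the set $W$ produced by the correct run in Step~1, that member has minimum cost among all weakly stable matchings of $G$.

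\medskip\noindent\textbf{Step 4: Formulas.}
For each $H$, take variables $z_e$ for $e\in H$ and $y_v$ for $v\in W$. Read $y_v$ as false for $v\notin W$. The clauses are
\begin{enumerate}
\item $\neg z_e\vee\neg z_f$, for distinct $e,f\in H$ with $\{e,f\}\notin\PP$;
\item $\neg z_e\vee y_w$, for $e\in H$ and $w\in\supp\lambda_{\{e\}}$;
\item $y_v\vee y_w$, for each edge $vw$ of $G$;
\item $\neg y_v\vee\bigvee_{e\in H:\,v\in e}z_e$, for $v\in W$.
\end{enumerate}
If $M\subseteq H$ is weakly stable in $G$, the indicators of $M$ and $V(M)$ satisfy these clauses. Conversely, in a satisfying assignment the chosen edges form a matching by the first group, and $y_v$ implies that $v$ is matched by the last. The first three groups exclude blocking edges with two, one and no matched ends, respectively. The long clauses have total length $\OO(p)$, and we split them.

It remains to test the budget with a Boolean circuit of fan-in two and size $\OO(p)$. Such a circuit becomes a $3$-CNF formula with one new variable per gate. If $\omega(e)<0$, write $\omega(e)z_e=|\omega(e)|(1-z_e)-|\omega(e)|$. Up to a constant, the cost is then a sum of $\OO(p)$ literals with coefficients between $0$ and $p^q$. Write the coefficients in base $\lceil\sqrt p\,\rceil$, using at most $2q+1$ digits.

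For each digit position, group the literals by their digit and count the true literals of each group with a balanced tree of binary adders. A group of $g$ literals needs $\OO(\sum_{i\ge1} ig/2^i)=\OO(g)$ gates, so this takes $\OO(p)$ gates in all. The total cost is a fixed linear combination of these $\OO(\sqrt p)$ counts, and all numbers involved have $\OO(\log p)$ bits. Computing it and comparing it with the budget takes $\OO(\sqrt p\log^2p)=\OO(p)$ further gates.

Over all $W$ and $H$ we obtain $\OO(2^{\eps p/2})$ formulas in time $\OO^*(2^{3\eps p/4})$.
\end{proof}

\section{Deferred Proofs of the Parameterized Algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Assume (a) and fix $\eps>0$. Theorem~\ref{thm:main}(a), applied with $\eps/2$, gives $\OO(2^{\eps C/2})$ formulas with at most $bC$ variables each, for a constant $b$. Solve each with a $3$-SAT algorithm that takes time $\OO^*(2^{\eps\nu/(2b)})$ on $\nu$ variables. A satisfying assignment is found by fixing the variables one at a time. If the algorithm is randomized, polynomially many repetitions of each call make the total error small. This proves (b).

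The same argument with Theorem~\ref{thm:stable} proves (d). Here $p$ is the larger of $2$ and the size of a maximum matching, $\omega\equiv-1$, and we try the budgets $0,-1,\dots,-p$.

Statement (c) follows from (b), since sparse instances are $1$-simple and $C\le m$. Statement (e) follows from (d), since the size of a maximum matching is at most the number of agents.

Finally, Proposition~\ref{prop:ipz} and Theorem~\ref{thm:hard} turn a formula on $\nu$ variables into at most $2^{\eps\nu/2}$ sparse instances with at most $b'\nu$ agents each, for a constant $b'$. Under (c) or (e), each can be decided in time $\OO^*(2^{\eps\nu/2})$. This gives (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
If $k=0$, replace every positive value by $1$. Otherwise, for each acceptable pair, let $v'_x(t)$ be the least number of the form $(\eta k/2)(1+\eta/2)^j$, with $j\in\mathbb Z_{\ge0}$, that is at least $\min\{v_x(t),kc_x\}$. Unacceptable pairs keep value $0$. Multiplying the new values and the threshold by a common denominator restores integrality; we argue with the unscaled numbers. Feasibility and envy are unchanged.

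The course $x$ now has at most $2+\log_{1+\eta/2}(2c_x/\eta)$ distinct positive values. This is at most $q\sqrt{c_x}$ for some $q$ that depends only on $\eta$. A team of total value at least $kc_x$ keeps this property when values are capped at $kc_x$ and rounded up. Conversely, $v'_x(t)\le(1+\eta/2)v_x(t)+\eta k/2$. So a team whose new average is at least $k$ has original average at least
\[
k\,\frac{1-\eta/2}{1+\eta/2}\ge(1-\eta)k.
\]
The algorithm is obtained by applying Theorem~\ref{thm:equiv}(b) to $\I'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Carry out Steps 1 and 2 of the proof of Theorem~\ref{thm:main}, treating every course as small. No profiles are needed, so $q$-simplicity is not used. There are $n$ slots, and $|U|\le n2^C$. By Claim~\ref{cl:types}, the whole family $\PP$ has at most $\Gamma_C(C)^4\le(4\ee)^{4C}$ types. Apply Lemma~\ref{lem:select}(i) with $K=n$, which takes time $\OO^*(2^{\OO(C)})$.

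If the instance has a solution, the lightest member of $\mathcal S$ is canonical by Claim~\ref{cl:exchange}. It has size $n$, so it belongs to $\FF$. Conversely, every member of $\FF$ of size $n$ uses all slots and hence describes a solution.
\end{proof}

\end{document}
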